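\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{claim}{Claim}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ws}{w^{\textup{s}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof That Self-training Removes Spurious Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
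\noindent A classifier trained on one domain may depend on features that say nothing about the label in another. Chen, Wei, Kumar, and Ma proved that self-training a good enough linear classifier on unlabeled target data removes this dependence, when the spurious features are Gaussian and the signal is a mixture of log-concave, log-smooth distributions. We give a short proof of their theorem. An integration by parts shows that the spurious weights contract when the loss exceeds twice the density of the prediction at zero. Strong log-concavity shows, in a few lines, that this happens whenever the loss is small. A single recursion then handles both infinite and finite data. The proof covers the original constants, uses neither of the original smoothness assumptions, and lowers the sample size from $O(\epsilon^{-4}\log\frac1\delta)$ to $O(\epsilon^{-2}\log\frac1{\epsilon\delta})$.
\end{abstract}

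\section{Introduction}

Self-training adapts a model to a new domain by making it more confident on unlabeled examples from that domain. Since no labels are seen, it is not clear why this should correct the model's biases instead of entrenching them. Chen, Wei, Kumar, and Ma~\cite{chen} found a setting where it provably corrects them. The input is $x=(x_1,x_2)$, where $x_1$ carries the signal and $x_2$, however predictive it was in the source domain, is independent $\cN(0,\Sigma_2)$ noise in the target. Their main theorem~\cite[Theorem 3.1]{chen} concerns projected gradient descent on the unlabeled loss $L(w)=\E\exp(-|w^\top x|)$. From a good enough starting point, it sends the weights $w_2$ on $x_2$ to zero geometrically fast.

The original proof conditions on $x_1$ and differentiates a Gaussian smoothing of the loss with respect to the noise level. This derivative is a combination of error functions, and it changes sign. Its positive and negative contributions are estimated separately, using upper and lower Gaussian envelopes for the density of the signal. Further estimates convert between the loss, the density at zero, and the slope of the log-density. The iteration is then analyzed a second time for finite samples.

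We average over $x_1$ and $x_2$ together before estimating anything. If $f_w$ is the density of the whole prediction $w^\top x$, then
\begin{equation}\label{eq:identity}
\nabla_{w_2}L(w)=\big(L(w)-2f_w(0)\big)\,\Sigma_2w_2 .
\end{equation}
So we only have to compare two numbers. If a strongly log-concave component has small loss, its mode is far from zero. Near zero, its density then grows toward the mode at least as fast as $e^{-|z|}$ decays, and an interval of length $5/2$ already contributes $5/2$ times the density at zero to the loss. As $5/2>2$, the coefficient in~\eqref{eq:identity} is positive.

Our main contribution (Theorem~\ref{thm:main}) is a complete proof of the theorem of Chen et al.\ along these lines, including its finite-sample guarantee. The population argument uses only calculus and Jensen's inequality. For finite samples we add symmetrization, Sauer's lemma, and the Chernoff bound. The hypotheses that the components are log-smooth and that $L$ is smooth turn out to be unnecessary.

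\subsection{Related Work}

\textbf{Self-training} by pseudo-labeling~\cite{lee} or entropy minimization~\cite{grandvalet} was analyzed in the present setting by Chen et al.~\cite{chen}, whose proof is the only earlier one we know. We keep their plan of showing that the loss and the spurious variance stay small along the iteration, and of passing to samples by uniform convergence. We also take from them the reduction to one mixture component, the lower bound on the loss by Jensen's inequality, and the insight that a small loss forces a steep log-density near the decision boundary (their Claim B.3). We do not use any of their lemmas.

\noindent\textbf{Other mixture models.}
The closest precedent for~\eqref{eq:identity} is due to Wang and Wibisono~\cite{wang}. They apply Stein's identity~\cite{stein} to unprojected population gradient descent on a mixture of two isotropic Gaussians, and find that the weights orthogonal to the mean are multiplied by a factor involving the expected second derivative of the loss. Equation~\eqref{eq:identity} is the same device applied to the Gaussian block alone, with the kink of the loss producing the term $-2f_w(0)$. Frei et al.~\cite{frei} prove that weight-normalized self-training on fresh batches comes within $\epsilon$ of the Bayes error using $\widetilde O(d/\epsilon^2)$ samples, for mixtures of two rotationally symmetric distributions. Garg et al.~\cite{garg} study how contrastive pretraining helps self-training discard spurious features. These works treat different models and do not reprove the theorem considered here.

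\noindent\textbf{Standard tools.}
We use two known properties of strongly log-concave laws: a second moment bound about the mode (see, e.g.,~\cite{durmus}) and stability under Gaussian convolution (see~\cite{saumard}). We prove both, the second by the conditional variance method of Brascamp and Lieb~\cite{brascamp}. Our descent lemma is the usual one for projected gradients, together with the observation that it needs only an upper bound on curvature. Our uniform convergence argument is that of Vapnik and Chervonenkis~\cite{vc}.

\section{Setup}

\noindent\textbf{Model.}
Inputs $x=(x_1,x_2)$ and weights $w=(w_1,w_2)$ lie in $\R^{d_1}\times\R^{d_2}=\R^d$, and $\|\cdot\|$ is the Euclidean norm. Under the target distribution, $x_2\sim\cN(0,\Sigma_2)$ is independent of $x_1$ and of the label, and $\Sigma_2\succ0$. We write
\[
\sigma(w)=\|\Sigma_2^{1/2}w_2\|,\qquad \lambda=\lambda_{\min}(\Sigma_2),\qquad M=\E\|x\|^2 .
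\]
Thus $\sigma(w)$ is the standard deviation of $w_2^\top x_2$, and $\lambda I\preceq\Sigma_2\preceq MI$. Under Assumption~\ref{ass:data} below, $M$ is finite and $w^\top x$ has a continuous density $f_w$ for every $w\neq0$.

\noindent\textbf{Objective.}
As in~\cite{chen}, the entropy of a prediction $z$ is replaced by $\ell(z)=e^{-|z|}$. We put $\ell'(z)=-\sgn(z)\ell(z)$, where $\sgn(0)$ is any fixed element of $\{-1,0,1\}$. The population loss and its gradient at $w\ne0$ are
\[
L(w)=\E\,\ell(w^\top x),\qquad \nabla L(w)=\E[\ell'(w^\top x)\,x].
\]
We may differentiate under the expectation because $\ell$ is Lipschitz and $w^\top x\neq0$ almost surely. Replacing $\E$ by the average $\hE$ over $n$ independent target samples defines $\hL$ and $\nabla\hL$.

\noindent\textbf{Self-training.}
Given a source classifier $\ws$ in the unit ball,\footnote{This normalization is implicit in~\cite{chen}, where the algorithm is described as projecting onto the unit ball and the proof uses $\|w_1\|\le1$. It cannot be dropped. For $x\sim\cN(0,I_2/2)$, the loss of $\ws=(R,s)$ tends to $0$ as $R\to\infty$, but by rotational symmetry the iterates never leave the direction of $\ws$.} the algorithm is
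\begin{equation}\label{eq:alg}
w^0=\ws,\qquad w^{t+1}=\frac{w^t-\eta\nabla F(w^t)}{\|w^t-\eta\nabla F(w^t)\|}.
\end{equation}
Here $F=L$ in the population setting. In the finite sample setting $F=\hL$, and the same sample is used at every step. Since $\ell'(w^\top x)x=-ye^{-yw^\top x}x$ for $y=\sgn(w^\top x)$, this is also pseudo-labeling with the exponential loss when the labels are recomputed at each step~\cite[Proposition 2.1]{chen}.

\section{Overview of Main Results}

We first read the two failure cases identified in~\cite[Section 3.1]{chen} through~\eqref{eq:identity}, since they show which assumptions matter. We then state the theorem and compare it with the original.

\subsection{When self-training fails}

\begin{example}[Predictions centered on the boundary]\label{ex:center}
If $f_w$ is a centered Gaussian density, as when $w_1=0$, then $L(w)<f_w(0)\int\ell=2f_w(0)$. By~\eqref{eq:identity}, the gradient step lengthens any nonzero $w_2$ before normalization.
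\end{example}

\begin{example}[A light component on the boundary]
Let $x_1\sim\tau\cN(0,1)+(1-\tau)\cN(m,1)$ and fix $w$ with $w_1,w_2\neq0$. As $m\to\infty$, the contributions of the second component to $L(w)$ and $f_w(0)$ vanish, while the first behaves as in Example~\ref{ex:center}. For large $m$ we have $L(w)\le\tau$, and yet $L(w)<2f_w(0)$.
\end{example}

The loss must therefore be small \emph{relative to the lightest component}. Once this is required, nothing has to be assumed about how narrow the components are.

\subsection{Mixtures of strongly log-concave distributions}

\begin{definition}[sliced log-concavity~\cite{chen}]
Let $\alpha>0$. A positive, twice differentiable density $p$ on $\R$ is $\alpha$-log-concave if $(\log p)''\le-\alpha$. A distribution on $\R^{d_1}$ is sliced $\alpha$-log-concave if its projection on every unit vector has an $\alpha$-log-concave density.
\end{definition}

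\begin{assumption}[Target data]\label{ass:data}
The law of $x_1$ is a mixture of $K$ sliced $\alpha$-log-concave distributions, each with weight at least $\tau>0$.
\end{assumption}

\begin{assumption}[Source classifier]\label{ass:source}
We have $1/2\le\|\ws\|\le1$, and for some $r>0$,
\[
\sigma(\ws)\le r\quad\text{and}\quad L(\ws)\le\tau\,\kappa\Big(\frac1\alpha+9r^2\Big),\qquad\text{where }\ \kappa(v)=\frac1{25}\,e^{-v-\sqrt v}.
\]
\end{assumption}

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:source} hold, and put $\gamma=\lambda e^{-\sqrt M}/5$. Fix a step size $0<\eta\le1/(2M)$ and $\epsilon,\delta\in(0,1/2]$. The population iterates~\eqref{eq:alg} satisfy
\[
\|w_2^t\|\le\epsilon\qquad\text{for all }\ t\ge\frac1{\eta\gamma}\log\frac{4r}{\epsilon\sqrt\lambda}.
\]
With probability at least $1-\delta$, so do the finite sample iterates, provided $n\ge C\epsilon^{-2}\log\frac1{\epsilon\delta}$. The constant $C$ depends only on the target distribution and on $\alpha,\tau,r$.
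\end{theorem}

Chen et al.\ reach $\|w_2^t\|\le\epsilon$ with a sufficiently small step size, $O(\log\frac1\epsilon)$ iterations, and $O(\epsilon^{-4}\log\frac1\delta)$ samples. Their constants also depend on the distribution. Theorem~\ref{thm:main} therefore contains their result, in view of the following comparison, which is checked in Section~\ref{sec:compare}.

\begin{proposition}\label{prop:compare}
The hypotheses of~\cite[Theorem 3.1]{chen}, with the constants specified there, imply Assumptions~\ref{ass:data} and~\ref{ass:source} with $r^2=1/(3\alpha)$.
\end{proposition}

The new hypotheses are strictly weaker. For instance, they allow components that are translates of the density proportional to $\exp(-z^2-z^4)$, which is not log-smooth.

\section{Overview of Analysis}

The population argument consists of three lemmas. The first is Stein's identity, applied to a loss whose second derivative is $\ell$ itself plus a point mass of weight $-2$ at the origin.

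\begin{lemma}[The spurious gradient]\label{lem:identity}
Under Assumption~\ref{ass:data}, identity~\eqref{eq:identity} holds for every $w\ne0$.
\end{lemma}

The second determines the sign of the coefficient in~\eqref{eq:identity}. It is a statement about a single density on the line.

\begin{lemma}[A small loss dominates the density at zero]\label{lem:key}
Let $Z$ have a $(1/v)$-log-concave density $f$. If $\E\,\ell(Z)\le2\kappa(v)$, then $\E\,\ell(Z)\ge\frac52f(0)$.
\end{lemma}

We apply it to $Z=w^\top x$ within each mixture component and obtain $L(w)-2f_w(0)\ge L(w)/5$. On the unit ball $L$ is bounded away from zero, so this gives the rate of contraction as well as its sign. The facts about log-concavity needed here are the following, proved in Section~\ref{sec:logconcave}.

\begin{claim}\label{claim:lc}
Let $U$ have a $(1/v)$-log-concave density with mode $m$.
\begin{enumerate}
\item[(a)] We have $\E(U-m)^2\le v$, and hence $\operatorname{Var}U\le v$.
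\item[(b)] If $G\sim\cN(0,\sigma^2)$ is independent of $U$, then $U+G$ has a $1/(v+\sigma^2)$-log-concave density.
\end{enumerate}
\end{claim}

The third lemma keeps the loss small along the iteration. The kink of $\ell$ is concave, so it can only help a descent step. This is why we need no smoothness assumption, and why the lemma applies directly to $\hL$, which is not smooth.

\begin{lemma}[Descent]\label{lem:descent}
Let $F$ be $L$ or $\hL$, and suppose that the corresponding second moment, $\E\|x\|^2$ or $\hE\|x\|^2$, is at most $1/\eta$. If $0<\|w\|\le1$ and $\tilde w=w-\eta\nabla F(w)$, then
\[
\|\tilde w\|\ge\|w\|\qquad\text{and}\qquad F\big(\tilde w/\|\tilde w\|\big)\le F(w).
\]
\end{lemma}

The sample enters only through one more lemma. We do not need concentration of the gradient in the signal coordinates.

\begin{lemma}[Uniform convergence]\label{lem:sample}
Under Assumption~\ref{ass:data}, there is a constant $C_0$, depending only on the target distribution, with the following property. If $\zeta,\delta\in(0,1/2]$ and $n\ge C_0\zeta^{-2}\log\frac1{\zeta\delta}$, then with probability at least $1-\delta$ we have $\hE\|x\|^2\le2M$, and $F=\hL$ satisfies
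\begin{equation}\label{eq:close}
|F(w)-L(w)|\le\zeta,\qquad\big\|\Sigma_2^{1/2}\big(\nabla_{w_2}F(w)-\nabla_{w_2}L(w)\big)\big\|\le\zeta\qquad\text{for all }w\ne0 .
\end{equation}
\end{lemma}

The covering argument in~\cite[Lemma C.1, Step 3]{chen} treats $\ell'$ as Lipschitz, although it jumps at zero. We instead write $\ell$ and $\ell'$ as averages of step functions, so the jump causes no difficulty.

Section~\ref{sec:main} proves the first three lemmas and the theorem. Section~\ref{sec:sample} proves Lemma~\ref{lem:sample}.

\section{Conclusion}

In the model of Chen et al., the effect of self-training on the spurious weights is governed by one number, $L(w)-2f_w(0)$. Strong log-concavity makes it positive when the loss is small, and the concavity of the kink keeps the loss small. Like the original theorem, ours bounds the spurious weights and not the final classification error. We have not revisited the separate results of~\cite{chen} on Bayes optimality for a Gaussian signal and on noisy gradient descent. Since~\eqref{eq:identity} relies on $x_2$ being Gaussian, it would be interesting to find a substitute for other kinds of spurious features.

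\appendix

\section{Proofs for Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Proof of Lemmas~\ref{lem:identity}, \ref{lem:key}, and~\ref{lem:descent}}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
If $w_2=0$, both sides vanish, because $x_2$ is centered and independent of $x_1$. Otherwise let $U=w_1^\top x_1$, $G=w_2^\top x_2$, and $\sigma=\sigma(w)$, and let $\phi$ be the $\cN(0,\sigma^2)$ density. Since $\E[x_2\mid U,G]=\Sigma_2w_2\,G/\sigma^2$,
\[
\nabla_{w_2}L(w)=\E\big[\ell'(U+G)\,G/\sigma^2\big]\,\Sigma_2w_2 .
\]
For fixed $u$, integration by parts on each of the two half-lines gives
\[
\E\big[\ell'(u+G)\,G/\sigma^2\big]
=-\int\ell'(z)\,\phi'(z-u)\,dz
=\int\ell(z)\,\phi(z-u)\,dz-2\phi(-u).
\]
Averaged over $u=U$, the right side becomes $L(w)-2f_w(0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Replacing $Z$ by $-Z$ if necessary, assume that the mode $m$ is nonnegative. Claim~\ref{claim:lc}(a) gives $\E|Z|\le m+\sqrt v$. By Jensen's inequality and $e^{5/2}<25/2$,
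\[
e^{-m-\sqrt v}\le\E\,\ell(Z)\le2\kappa(v)\le e^{-5/2-v-\sqrt v},
\]
so $m\ge v+5/2$. As $(\log f)'(m)=0$ and $(\log f)''\le-1/v$, every $z\in[0,5/2]$ satisfies $(\log f)'(z)\ge(m-z)/v\ge1$. Hence $e^{-z}f(z)\ge f(0)$ on this interval, and
\[
\E\,\ell(Z)\ge\int_0^{5/2}e^{-z}f(z)\,dz\ge\tfrac52f(0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Since $z\ell'(z)\le0$, we have $\langle\nabla F(w),w\rangle\le0$, and so $\|\tilde w\|\ge\|w\|$.

The function $\ell'(z)-z$ is nonincreasing: it has derivative $\ell(z)-1\le0$ away from zero, and it jumps down at zero. Therefore $\ell(z+h)\le\ell(z)+\ell'(z)h+h^2/2$ for all $z,h$. Take $z=w^\top x$ and $h=(u-w)^\top x$, and average. For every $u\in\R^d$ we get
\[
F(u)-F(w)\le\langle\nabla F(w),u-w\rangle+\frac{\|u-w\|^2}{2\eta}=\frac{\|u-\tilde w\|^2-\|w-\tilde w\|^2}{2\eta}.
\]
Let $u=\tilde w/\max\{1,\|\tilde w\|\}$ be the point of the unit ball nearest to $\tilde w$. Since $w$ is in the ball, $F(u)\le F(w)$. Finally, $\tilde w/\|\tilde w\|=cu$ for some $c\ge1$, and $\ell(cz)\le\ell(z)$ gives $F(cu)\le F(u)$.
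\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $v=1/\alpha+9r^2$ and
\[
\zeta=\min\big\{\tau\kappa(v)/2,\ \gamma r/2,\ \gamma\epsilon\sqrt\lambda/4\big\}.
\]
We treat both settings at once, using only that $F$ satisfies~\eqref{eq:close} and that the corresponding second moment is at most $2M\le1/\eta$. This is trivial for $F=L$. For $F=\hL$ it holds with probability at least $1-\delta$ by Lemma~\ref{lem:sample}, once $C$ is large enough, because $\zeta$ is at least a constant multiple of $\epsilon$.

\textbf{Step 1: The loss stays small.}
Let $N_t=\|w^t-\eta\nabla F(w^t)\|$. By Lemma~\ref{lem:descent}, $N_0\ge1/2$, $N_t\ge1$ for $t\ge1$, and $F(w^t)$ is nonincreasing. Thus, for every $t$,
\[
L(w^t)\le F(w^t)+\zeta\le F(\ws)+\zeta\le L(\ws)+2\zeta\le2\tau\kappa(v).
\]
Each mixture component has weight at least $\tau$, so the loss of $w^t$ conditional on any one component is at most $2\kappa(v)$.

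\textbf{Step 2: One step contracts.}
Write $\sigma_t=\sigma(w^t)$ and suppose that $\sigma_t\le3r$. Conditional on any component, $(w^t)^\top x$ has a $(1/v)$-log-concave density. Indeed, if $w_1^t\ne0$, then $(w_1^t)^\top x_1$ is log-concave with parameter $\alpha/\|w_1^t\|^2\ge\alpha$, and Claim~\ref{claim:lc}(b) applies. If $w_1^t=0$, the prediction is Gaussian with variance $\sigma_t^2\le v$.

Applying Lemma~\ref{lem:key} to each component and averaging gives $L(w^t)\ge\frac52f_{w^t}(0)$. Jensen's inequality gives $L(w^t)\ge e^{-\E\|x\|}\ge e^{-\sqrt M}$. So the coefficient $a_t=L(w^t)-2f_{w^t}(0)$ lies in $[e^{-\sqrt M}/5,\,1]$, and therefore
\[
0\preceq I-\eta a_t\Sigma_2\preceq(1-\eta\gamma)I .
\]
By Lemma~\ref{lem:identity},
\[
N_t\,\Sigma_2^{1/2}w_2^{t+1}=(I-\eta a_t\Sigma_2)\,\Sigma_2^{1/2}w_2^t-\eta\,\Sigma_2^{1/2}\big(\nabla_{w_2}F(w^t)-\nabla_{w_2}L(w^t)\big).
\]
Taking norms and using~\eqref{eq:close}, we obtain
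\begin{equation}\label{eq:recursion}
N_t\,\sigma_{t+1}\le(1-\eta\gamma)\sigma_t+\eta\zeta\qquad\text{whenever }\sigma_t\le3r .
\end{equation}

\textbf{Step 3: Iterating.}
Let $b_t=(1-\eta\gamma)^tr+\zeta/\gamma$, so that $b_{t+1}=(1-\eta\gamma)b_t+\eta\zeta$ and $2b_t\le3r$. From $\sigma_0\le b_0$ and $N_0\ge1/2$, inequality~\eqref{eq:recursion} gives $\sigma_1\le2b_1$. For $t\ge1$ we have $N_t\ge1$, so $\sigma_t\le2b_t$ implies $\sigma_{t+1}\le2b_{t+1}$. Hence, for all $t\ge0$,
\[
\sqrt\lambda\,\|w_2^t\|\le\sigma_t\le2b_t\le2re^{-\eta\gamma t}+\epsilon\sqrt\lambda/2 .
\]
The right side is at most $\epsilon\sqrt\lambda$ in the stated range of $t$.
\end{proof}

\section{Proofs for the finite sample setting}\label{sec:sample}

Let $x^1,\dots,x^n$ be the sample and let $\chi_1,\dots,\chi_n$ be independent uniform signs, independent of the sample. We use three textbook results.
\begin{itemize}
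\item \emph{Symmetrization}~\cite[Lemma 2.3.1]{vdvw}. For a countable class of integrable functions $g$ and a nondecreasing convex function $\Phi$,
\[
\E\,\Phi\Big(\sup_g|\hE g-\E g|\Big)\le\E\,\Phi\Big(\frac2n\sup_g\Big|\sum_j\chi_jg(x^j)\Big|\Big).
\]
\item \emph{Sauer's lemma}~\cite{sauer,vc}. Affine halfspaces in $\R^d$, which have VC dimension $d+1$, cut out at most $(n+1)^{d+1}$ subsets of any $n$ points.
\item \emph{The Chernoff bound.} If $Y\ge0$ has positive mean and $\E e^{\theta Y}<\infty$ for some $\theta>0$, then $\Pr[\hE Y>2\E Y]\le e^{-cn}$, where $c>0$ depends only on the law of $Y$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
\textbf{Step 1: Slabs.}
A slab is a set $S=\{x:w^\top x\in J\}$, where $w\ne0$ and $J$ is a bounded interval. Let $\xi(x)$ be either the constant $1$ or a coordinate of the standard Gaussian vector $\Sigma_2^{-1/2}x_2$. In both cases $\E\cosh(\theta\xi)\le e^{\theta^2/2}$ for all $\theta$. Put
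\[
D_\xi=\sup_{S\text{ a slab}}\big|\hE[\xi\one_S]-\E[\xi\one_S]\big|.
\]
Every $\one_S$ is a pointwise limit of indicators of slabs with rational parameters, so the supremum may be taken over a countable class.

A slab is the intersection of two halfspaces, so slabs cut out at most $B=(n+1)^{2d+2}$ subsets $A$ of the sample. For each of them, averaging over the signs gives
\[
\E_\chi\exp\Big(2\theta\Big|\sum_{j\in A}\chi_j\xi(x^j)\Big|\Big)\le2\prod_{j=1}^n\cosh\big(2\theta\xi(x^j)\big)\qquad(\theta>0).
\]
Symmetrizing and bounding the supremum by the sum over $A$, we get $\E e^{\theta nD_\xi}\le2Be^{2n\theta^2}$. For $\Delta>0$, Markov's inequality with $\theta=\Delta/4$ yields
\[
\Pr[D_\xi>\Delta]\le2Be^{-n\Delta^2/8}.
\]

\textbf{Step 2: The loss and its gradient.}
We have
\[
\ell(z)=\int_0^\infty e^{-u}\,\one\{|z|\le u\}\,du,\qquad
\ell'(z)=-\int_0^\infty e^{-u}\sgn(z)\,\one\{|z|\le u\}\,du,
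\]
and $\sgn(z)\one\{|z|\le u\}$ is the difference of the indicators of two intervals. By Fubini's theorem, for every $w\ne0$,
\[
|\hL(w)-L(w)|\le D_1,\qquad\big|(\hE-\E)[\ell'(w^\top x)\,\xi]\big|\le2D_\xi .
\]
Suppose that $D_\xi\le\Delta$ for all $d_2+1$ choices of $\xi$. Then
\[
\big\|\Sigma_2^{1/2}\big(\nabla_{w_2}\hL(w)-\nabla_{w_2}L(w)\big)\big\|
=\big\|\Sigma_2\,(\hE-\E)[\ell'(w^\top x)\,\Sigma_2^{-1/2}x_2]\big\|\le2M\sqrt{d_2}\,\Delta .
\]
So~\eqref{eq:close} holds if we choose $\Delta=\zeta/(1+2M\sqrt{d_2})$.

\textbf{Step 3: The second moment.}
An $\alpha$-log-concave density $p$ with mode $m$ is at most $p(m)e^{-\alpha(z-m)^2/2}$. Hence every coordinate of $x$ has Gaussian tails, and $\E e^{\theta\|x\|^2}<\infty$ for small $\theta>0$ by H\"older's inequality. The Chernoff bound gives $\Pr[\hE\|x\|^2>2M]\le e^{-cn}$.

The total failure probability is at most $2(d_2+1)(n+1)^{2d+2}e^{-n\Delta^2/8}+e^{-cn}$. This is at most $\delta$ for all $n\ge C_0\zeta^{-2}\log\frac1{\zeta\delta}$, if $C_0$ is large enough in terms of $d$, $M$, and $c$.
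\end{proof}

\section{Additional Proofs}

\subsection{Strongly log-concave densities}\label{sec:logconcave}

\begin{proof}[Proof of Claim~\ref{claim:lc}]
Let $p$ be the density of $U$.

(a) From $(\log p)'(m)=0$ and $(\log p)''\le-1/v$ we get $(z-m)^2p(z)\le-v(z-m)p'(z)$. Integrate over $[m-R,m+R]$ and integrate the right side by parts. The boundary terms are negative, so
\[
\int_{m-R}^{m+R}(z-m)^2p(z)\,dz\le v\int_{m-R}^{m+R}p(z)\,dz\le v .
\]
Now let $R\to\infty$.

(b) We may assume $\sigma>0$. The density of $U+G$ is
\[
f(z)=\frac{e^{-z^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma}\int e^{zu/\sigma^2}\,e^{-u^2/(2\sigma^2)}p(u)\,du .
\]
The integral is an everywhere finite Laplace transform. Its second logarithmic derivative in $z$ is therefore $\sigma^{-4}$ times the variance of the density proportional to the integrand. That density is $(v^{-1}+\sigma^{-2})$-log-concave, so by (a),
\[
(\log f)''\le-\frac1{\sigma^2}+\frac{\sigma^{-4}}{v^{-1}+\sigma^{-2}}=-\frac1{v+\sigma^2}.\qedhere
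\]
\end{proof}

\subsection{Comparison with the original hypotheses}\label{sec:compare}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Assumption 3.1 of~\cite{chen} includes our Assumption~\ref{ass:data}. It also asks that the projected densities satisfy $|(\log p)''|\le\beta$, which forces $\beta\ge\alpha$. Their Assumption 3.2 gives $\|\ws\|\ge\|\ws_1\|\ge1/2$ and $\sigma(\ws)^2\le c/\beta$ with $c=0.03$. For this $c$, and indeed for any $c\le1/3$, we get $\sigma(\ws)^2\le1/(3\alpha)=r^2$. With this choice, $1/\alpha+9r^2=4/\alpha$.

They also assume $L(\ws)\le\tau\kappa_0$, where the threshold $\kappa_0$ (their $\kappa$) is defined as a minimum in and just after their equation (B.1). One of the terms in that minimum gives
\[
\kappa_0\le\frac{\sqrt\alpha}{8\sqrt{2\pi}\,(\sqrt\beta+\sqrt2)}\exp\Bigg(-\bigg(\frac{\sqrt\beta+4}{2\sqrt\alpha}\bigg)^2\Bigg).
\]
Using $\beta\ge\alpha$, $8\sqrt{2\pi}>20$, and $e^{1/4}>5/4$, we conclude that
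\[
\kappa_0\le\frac1{20}\exp\Big(-\frac14-\frac2{\sqrt\alpha}-\frac4\alpha\Big)\le\frac1{25}\exp\Big(-\frac4\alpha-\frac2{\sqrt\alpha}\Big)=\kappa(4/\alpha).\qedhere
\]
\end{proof}

\end{document}
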